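# Phylogenetic Tree Reconstruction with Neighbor-Dependent Sites: Consistency for All Edge Lengths, Fast Convergence for Short Edges

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rate at which a nucleotide changes depends on its neighbors, but the theory of fast-converging phylogenetic methods was developed for independent sites. We study a model in which every edge of a binary tree has its own unknown table of positive substitution rates. These rates depend on a bounded number of flanking sites, and the same table applies at every position. The dependence need not be weak, and the process need not be reversible or stationary. We prove that the unrooted tree is identifiable, and can be estimated consistently from one sequence per leaf, at *all* parameter values, provided that the root sequence is nondegenerate. We then give a polynomial time method that recovers every tree on $n$ leaves with high probability from $O(\log^2 n)$ sites, when the edge lengths lie between any fixed $f>0$ and a constant $g_0$. The method is given $f$ and bounds on the rates and on the context width. The constant $g_0$ does not depend on $f$. This sequence length is within a factor $O(\log n)$ of optimal.

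**Key words:** phylogenetic trees, context-dependent substitution, identifiability, fast convergence, ancestral reconstruction.

## 1. INTRODUCTION

THE SITES OF A DNA SEQUENCE do not evolve independently. In mammals, a cytosine followed by a guanine mutates roughly ten times faster than other bases, and other flanking pairs have smaller effects. Models of *context-dependent* substitution have therefore been fitted to data for many years (Jensen and Pedersen, 2000; Arndt *et al.*, 2003; Siepel and Haussler, 2004), including models with separate rates for separate lineages (Hwang and Green, 2004).

Huson *et al.* (1999) called a method *fast converging* if it recovers the tree from sequences of polynomial length whenever the edge lengths lie in a fixed interval $[f,g]$. They proved that their Disk-Covering Method makes the Buneman method fast converging. Their argument needs an additive distance that can be estimated from pairs of sequences, and they cautioned that positive results are less likely once the sites are not independent and identically distributed (i.i.d.).

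For i.i.d. sites, the LogDet distance is additive even when every edge has its own rate matrix (Steel, 1994). Context dependence destroys this property. A single site no longer evolves as a Markov process on the tree, and in general neither does any finite block of sites. We show in Section 2 that the four-point method with LogDet distances can converge to the wrong tree, however short the edges are.

This paper makes two contributions, both for binary trees with unknown, positive, edge-specific context-dependent rates that are the same at all positions, and a nondegenerate root sequence.

The first is a quartet method, the *Matching Test*, which uses no distances. It shows that the tree is identifiable and can be estimated consistently at every parameter value, with no genericity assumption (Theorem 2).

The second is a way of boosting this test, by applying it to estimates of ancestral sequences. The boosted method runs in polynomial time and needs $O(\log^2 n)$ sites on every tree whose edge lengths lie in $[f,g_0]$ (Theorem 3). Here $g_0$ depends only on the alphabet, the context width and the range of the rates. The lower bound $f$ is arbitrary, so the signal on an edge may be far smaller than the bias caused by context effects.

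Some upper bound on the edge lengths is necessary for a polylogarithmic result, even under the Jukes–Cantor model (Mossel, 2003). We do not settle whether polynomial length suffices for long edges.

Section 2 defines the model and collects basic estimates. Section 3 presents the Matching Test and proves consistency. Section 4 presents the boosted method and bounds its convergence rate. Section 5 discusses related work and open problems.

## 2. BASICS

### 2.1. Context-dependent Markov models

Fix an alphabet $\mathcal A$ of $q\ge2$ letters, an integer $r\ge1$ and a number $B\ge q$. A *sequence* is an element of $\mathcal A^{\mathbb Z}$.

**Definition 1.** *A* **context-dependent model tree** *is a rooted binary tree $T$ with $n\ge 4$ labeled leaves, with a random sequence $X_v$ at each vertex $v$, generated as follows.*

1. *The root sequence is* **nondegenerate***: for each $x\ge1$, every letter has conditional probability at least $1/B$ at site $x$, given the letters at sites $1,\dots,x-1$.*
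2. *Each edge $e$ has a length $\lambda_e>0$ and a rate table $\theta_e:\mathcal A^{2r+1}\times\mathcal A\to[1/B,B]$.*
3. *The sequence evolves down $e$ for time $\lambda_e$. When the current sequence is $\xi$, site $x$ changes to a different letter $\alpha$ at rate $\theta_e(\xi_{x-r}\cdots\xi_{x+r},\alpha)$. The two subtrees below a vertex evolve independently, given the sequence at that vertex.*

*The data are the letters at sites $1,\dots,k$ of the leaf sequences.*

We assume $f\le\lambda_e\le g$ for all $e$, and write $\lambda(u,v)$ for the length of the path between $u$ and $v$.

### 2.2. Performance criteria

The goal is the unrooted topology of $T$. A method is *statistically consistent* if it returns this topology with probability tending to 1 as $k\to\infty$. Its *convergence rate* is measured by the length $k$ that suffices for a given probability of success. Our methods are given bounds such as $r$, $B$ and $f$, but not the rate tables or the law at the root. We write $ab|cd$ for the four-leaf tree separating $a,b$ from $c,d$.

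The following example shows that short edges do not make context dependence harmless.

**Example.** Take the tree $ac|bd$ with a uniformly random DNA sequence at the root, pendant edges of length $t$, and two internal edges of length $f$. All rates equal 1, except on the edges to $a$ and $b$. There the rate $\theta$ is 2 if the left neighbor is A, and 1 otherwise. Let $F_{ij}$ be the joint law of the letters of $i$ and $j$ at one site, and let $R$ be the Jukes–Cantor generator with unit rates.

At $f=0$, each $F_{ij}$ other than $F_{ab}$ factors through the root letter at that site. The shared left neighbor adds $\frac14t^2\operatorname{Var}(\theta)R^2+O(t^3)$ to the factored form of $F_{ab}$. Since $\operatorname{Var}(\theta)=3/16$ and $\operatorname{tr}R^2=48$,
$$\log\det F_{ab}+\log\det F_{cd}-\log\det F_{ac}-\log\det F_{bd}=9t^2+O(t^3).$$
The same holds with $c$ and $d$ exchanged. By continuity, for every small $t$ and all sufficiently small $f>0$, the four-point method with LogDet distances converges to the wrong tree $ab|cd$.

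### 2.3. Marks

We use the graphical construction of Harris (1972). Put $M=qB$. For every site, place *marks* along the edges of $T$ according to an independent Poisson process of rate $M$. Each mark carries a uniform letter $\alpha$ and a uniform number in $[0,B]$. When the evolving sequence passes the mark, the site is set to $\alpha$ if that number is at most the current rate of change to $\alpha$.

A mark is *free* if its number is at most $1/B$. A free mark sets its site to $\alpha$ whatever the context. By considering the last mark at each site, we see that after a downward path of length at least $f$, any prescribed word on $j$ given sites has probability at least $p^j$, whatever the starting sequence. Here
$$p=(1-e^{-Mf})/(qB^2).$$

A *chain from $x$* on a downward path is a list of marks on that path. The first is at site $x$, and each of the others is earlier than its predecessor and within $r$ sites of it. On a path of length $t$, counting the expected number of chains gives
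$$\mathbb P(\text{there is a chain of } j \text{ marks from } x)\le \frac{((2r+1)Mt)^j}{j!}.\tag{1}$$
The event that there is no chain of $j+1$ marks from $x$ is determined by the marks at sites in $[x-rj,x+rj]$. On this event, the final letter at $x$ is determined by those marks and the initial letters in that interval.

### 2.4. Estimates on a segment

A *segment* is a set $S$ of $m$ consecutive observed sites. Let $D(\xi,\xi')$ be the fraction of sites of $S$ at which $\xi$ and $\xi'$ differ.

**Definition 2.** *A law $\pi$ on sequences is* **$W$-rich** *if, for all $\ell\le W$, every word on $[-\ell,\ell]$ has probability at least $p^{2\ell+1}/2$. For a sequence $\xi$, let $\pi_{\xi,S}$ be the law of $\xi$ shifted so that a uniformly chosen site of $S$ becomes site $0$.*

**Lemma 1.** *There is a constant $C_0=C_0(q,B)\ge2$ with the following property. Let $S$ have at least $W$ observed sites on each side. For constants $C,\gamma>0$ depending on $q,B,f,W$, the following hold with probability at least $1-Cn^2e^{-\gamma m}$.*

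1. *For every vertex $v$, the law $\pi_{X_v,S}$ is $W$-rich.*
2. *For all vertices $u,v$, we have $D(X_u,X_v)\ge\min\{\lambda(u,v),1\}/C_0$.*
3. *If $g\le1$, there are edge weights $\mu_e\in[\lambda_e/C_0,C_0\lambda_e]$ whose path metric satisfies $|D(X_u,X_v)-\mu(u,v)|\le C_0\lambda(u,v)^2$ whenever $\lambda(u,v)\le1$.*

**Proof.** For (1), fix a word of length $j=2\ell+1$ and split $S$ into residue classes modulo $j$. The blocks centered in one class are disjoint. If $v$ is not the root, free marks on the edge above $v$ write the word in each block with probability at least $p^j$, independently. At the root, nondegeneracy gives the same bound conditionally on the preceding blocks. Azuma's inequality applies in both cases.

For (2), assume that $v$ is at least as far as $u$ from their last common ancestor. Consider the stretch of length $s=\min\{\lambda(u,v),1\}/2$ just above $v$. Its marks are independent of $X_u$. The sequences differ at $x$ if the last mark at $x$ on this stretch is free and carries a letter other than $X_u(x)$. Given $X_u$, these events are independent and have probability $(1-e^{-Ms})(1-1/q)/B^2$. Apply Hoeffding's inequality.

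For (3), let $m\mu_e$ be the number of substitutions on $e$ at sites of $S$. The lower bound on $\mu_e$ follows from (2), and the upper bound follows by counting marks. If $\nu_x$ is the number of marks at $x$ between $u$ and $v$, then
$$0\le\mu(u,v)-D(X_u,X_v)\le \frac1m\sum_{x\in S}\nu_x\mathbf 1\{\nu_x\ge2\}.$$
The summands are independent, have exponential tails, and have mean at most $M^2\lambda(u,v)^2$. Bernstein's inequality finishes the proof. ∎

## 3. THE MATCHING TEST, A CONSISTENT METHOD

Suppose that $a$ and $b$ are siblings, and fix a statistic of the sequence at $a$. If evolution toward $b$ can be inverted as a linear operator, then some statistic of $b$ has the same conditional mean given the parent sequence. The difference of these two statistics is then uncorrelated with every function of the other leaves. We show that the inverse exists, and that no such match is possible when $a$ and $b$ are on opposite sides of a quartet.

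### 3.1. Regular kernels

Let $\mathcal F_\ell$ be the space of functions of the sites in $[-\ell,\ell]$. Members of these spaces are called *local*. Let $\operatorname{var}_\ell F$ be the supremum of $|F(\xi)-F(\xi')|$ over sequences that agree on $[-\ell,\ell]$. For $\kappa>1$, put
$$\|F\|_\kappa=\|F\|_\infty+\sup_{\ell\ge0}\kappa^\ell\operatorname{var}_\ell F .$$
The functions of finite norm are closed under multiplication. Closed balls in this norm are compact under uniform convergence, by the Arzelà–Ascoli theorem.

The *truncation* $F^{(\ell)}\in\mathcal F_\ell$ is obtained by setting all sites outside $[-\ell,\ell]$ to a fixed letter. It satisfies $\|F^{(\ell)}\|_\kappa\le\|F\|_\kappa$ and $\|F-F^{(\ell)}\|_\infty\le\kappa^{-\ell}\|F\|_\kappa$.

For $\Gamma\ge2$, call a linear map $L$ on local functions *$(\Gamma,N)$-quasilocal* if, for all $\ell,j\ge0$ and all $F\in\mathcal F_\ell$ with $\|F\|_\infty\le1$,
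$$\|LF\|_\infty\le N(\Gamma/2)^\ell,\qquad \operatorname{var}_{\ell+j}(LF)\le N(\Gamma/2)^\ell\,\Gamma^{-6j}.$$
For $\kappa\le\Gamma^6$ this gives $\|LF\|_\kappa\le3N(\Gamma\kappa/2)^\ell$. We extend $L$ by applying it termwise to
$$F=F^{(0)}+\sum_{\ell\ge1}\big(F^{(\ell)}-F^{(\ell-1)}\big).$$
If $\|F\|_{\Gamma\kappa}<\infty$, the resulting series converges absolutely in $\|\cdot\|_\kappa$, and
$$\|LF\|_\kappa\le N_1\|F\|_{\Gamma\kappa}\qquad(1<\kappa\le\Gamma^6),\qquad N_1=6N\Gamma^7.\tag{2}$$

A Markov kernel $K$ on sequences acts on functions by $KF(\xi)=\mathbb E[F(\text{output})\mid\text{input}=\xi]$.

**Definition 3.** *The kernel $K$ is* **$(\Gamma,N)$-regular** *if it is $(\Gamma,N)$-quasilocal and there is a $(\Gamma,N)$-quasilocal map $K^{-1}$ with $KK^{-1}F=K^{-1}KF=F$ for all local $F$.*

By (2), both identities extend to all $F$ with $\|F\|_{\Gamma^3}<\infty$. In particular, $K$ is injective on these functions.

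**Lemma 2.** *For every $t>0$ and $\Gamma\ge2e^{4Mt}$, there is an $N=N(q,r,B,t,\Gamma)$ such that the kernel of every downward path of length at most $t$ is $(\Gamma,N)$-regular.*

**Proof.** The generator of an edge is $Q=\sum_xQ_x$, where $Q_x$ describes changes at site $x$. It has norm at most $2M$ and annihilates functions that do not depend on $x$.

On $\mathcal F_i$, write $Q=Q'+Q''$, where $Q'$ collects the sites with $|x|\le i-r$. Then $Q'$ preserves $\mathcal F_i$ and has norm at most $4Mi$. The remainder $Q''$ maps $\mathcal F_i$ into $\mathcal F_{i+r}$ and has norm at most $4Mr$.

Consider $e^{z_1Q_1}\cdots e^{z_hQ_h}F$, where the $Q_i$ are edge generators, the $z_i$ are real with $\sum|z_i|\le s$, and $F\in\mathcal F_\ell$. Expand each exponential as a power series and split each factor as above. The terms with exactly $j$ factors $Q''$ lie in $\mathcal F_{\ell+rj}$, and their norms sum to at most
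$$\frac{(4Mrs)^j}{j!}\,e^{4M(\ell+rj)s}\,\|F\|_\infty.\tag{3}$$
This is $e^{4Ms\ell}\|F\|_\infty$ times a quantity that decays faster than any exponential in $j$. For $s=t$, the product is therefore quasilocal with a suitable $N$.

When the $z_i$ are the edge lengths, the product is the kernel $K$ of the path. Indeed, this is true if changes are allowed only in a finite interval of sites, and (1) and (3) let the interval grow to $\mathbb Z$. Define $K^{-1}$ by reversing the order and the signs. By (3) with $s=2t$, the two series can be multiplied and rearranged, which gives both identities. ∎

### 3.2. The test

**Definition 4.** *A* **regular quartet model** *with parameters $(\Gamma,N,p)$ is a Markov process of sequences on a rooted binary tree with four leaves. All six edges carry $(\Gamma,N)$-regular kernels. The kernels on the two edges between internal nodes give each word on $[-\ell,\ell]$ probability at least $p^{2\ell+1}$, for every $\ell$ and every input. We write $w$ for the top node, $\pi$ for the law of $X_w$, and $Y_a,Y_b,Y_c,Y_d$ for the leaf sequences.*

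Let $\chi$ be the indicator that site $0$ carries a fixed letter. The *window* of a sequence is its restriction to $[-W,W]$. Given a joint law of four windows, define
$$\Delta_W(a,b;c,d)=\min_{\substack{h\in\mathcal F_W\\ \|h\|_{\Gamma^5}\le N_1^2}}\ \sum_{y,y'}\Big|\mathbb E\big[(\chi(Y_a)-h(Y_b))\,\mathbf 1\{Y_c,Y_d\text{ have windows }y,y'\}\big]\Big| .$$
This is a linear program whose size depends only on $q$ and $W$.

The **Matching Test** finds an ordering $(a,b,c,d)$ of the four leaves that minimizes $\Delta_W(a,b;c,d)$, and returns $ab|cd$. To run the test *on a segment* $S$, we give it the empirical law of the four windows centered at $x$, as $x$ ranges over $S$.

**Theorem 1.** *For all $(\Gamma,N,p)$ there are $W$ and $\tau>0$ with the following property. Take a regular quartet model in which $\pi$ is $W$-rich. The Matching Test returns its unrooted topology on every input within $\ell^1$-distance $\tau$ of its window law.*

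**Proof.** Some two leaves $a,b$ have a common parent. Let $K_a,K_b$ be their kernels, and put $h=K_b^{-1}K_a\chi$. Since $\|\chi\|_{\Gamma^7}=1$, inequality (2) gives $\|h\|_{\Gamma^5}\le N_1^2$. The difference $\chi(Y_a)-h(Y_b)$ has conditional mean zero given the parent sequence, $Y_c$ and $Y_d$. Truncating $h$ gives
$$\Delta_W(a,b;c,d)\le N_1^2\Gamma^{-5W}.$$

We claim that there is a $\gamma_0>0$ such that, for all large $W$, every wrong ordering in every model with $W$-rich $\pi$ has $\Delta_W\ge\gamma_0$. This suffices, because changing the input by $\tau$ changes $\Delta_W$ by at most $(1+N_1^2)\tau$.

Suppose that the claim is false. Then there is a sequence of models with a common rooted shape and topology $ac|bd$, along which $W\to\infty$ and $\Delta_W(a,b;c,d)\to0$. Pass to a subsequence along which $\pi$ converges weakly and the minimizers $h$ converge uniformly. We may also assume that $KF$ and $K^{-1}F$ converge uniformly for each of the six kernels and every local $F$.

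The quasilocal bounds and the lower bounds on word probabilities pass to the limit. So do the inverse identities, because the series defining the extensions converge uniformly along the sequence. We obtain a regular quartet model in which $\pi$ has full support, and a function $h$ with $\|h\|_{\Gamma^5}<\infty$, such that
$$\mathbb E[\chi(Y_a)-h(Y_b)\mid Y_c,Y_d]=0 .$$

Let $\bar a$ denote the parent of $a$, and similarly for the other leaves. Put $G=K_a\chi$ and $H=K_bh$. Both have finite $\Gamma^4$-norm. Multiply the last identity by $(K_c^{-1}\phi)(Y_c)\,(K_d^{-1}\psi)(Y_d)$, with $\phi,\psi$ local, and take expectations. The leaves are independent given the internal nodes, so
$$\mathbb E[G(X_{\bar a})-H(X_{\bar b})\mid X_{\bar c},X_{\bar d}]=0.\tag{4}$$

We show that (4) forces both $G$ and $H$ to be constant. This statement is symmetric under exchanging $(a,c,G)$ with $(b,d,H)$. Let $u,v$ be the internal nodes other than $w$. Up to this symmetry, there are three cases.

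*Case 1: $u$ and $v$ are the children of $w$, with $\bar a=\bar c=u$ and $\bar b=\bar d=v$.* Then $G(X_u)=H(X_v)$ almost surely. The pair $(X_u,X_v)$ has full support and the functions are continuous, so both are constant.

In the other two cases $u$ is a child of $w$, the node $v$ is a child of $u$, and $\bar b=\bar d=v$. Write $K_{wu}$ and $K_{uv}$ for the internal kernels.

*Case 2: $\bar a=w$ and $\bar c=u$.* By the Markov property, (4) says that $H(X_v)=\mathbb E[G(X_w)\mid X_u]$. Given $X_u$, the sequence $X_v$ has full support. Hence $H$ equals a constant $H_0$. For every local $\phi$,
$$\mathbb E[(G(X_w)-H_0)\,\phi(X_w)]=\mathbb E[(G(X_w)-H_0)\,(K_{wu}^{-1}\phi)(X_u)]=0 .$$
Since $\pi$ has full support, $G=H_0$.

*Case 3: $\bar c=w$ and $\bar a=u$.* For local $\psi$, equation (4) and the full support of $\pi$ give
$$K_{wu}\big[K_{uv}(H\psi)-G\cdot K_{uv}\psi\big]=0 .$$
The function in brackets has finite $\Gamma^3$-norm, so it vanishes by injectivity. Thus, for every $\xi$, the function $H-G(\xi)$ is orthogonal to all local functions under the law $K_{uv}(\xi,\cdot)$. This law has full support, so $H$ is identically $G(\xi)$. Again both functions are constant.

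In every case $K_a\chi$ is constant. Injectivity of $K_a$ then makes $\chi$ constant, which is false. ∎

### 3.3. Performance guarantees of the Matching Test

The next lemma conditions on the sequence at the top of the quartet. For this reason we need no ergodicity assumption on the evolution above it.

**Lemma 3.** *Let $W,\tau$ be as in Theorem 1. Suppose that four sequences are obtained from $X_w$ and the marks on a set of edges below $w$, by a rule that commutes with shifts, and that they form a regular quartet model.*

*Suppose also that there is an $s$ such that each site $x$ has an exceptional event of probability at most $\tau/8$, determined by those marks within $s$ sites of $x$. Outside this event, the four windows centered at $x$ are determined by $X_w$ and the same marks.*

*Then there is an event, determined by $X_w$ and those marks within $s$ sites of $S$, that has conditional probability at most $Ce^{-\gamma m}$ given $X_w$. Outside it, the Matching Test on $S$ is correct if $\pi_{X_w,S}$ is $W$-rich. The constants depend only on $q,W,\tau,s$.*

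**Proof.** Condition on $X_w=\xi$. Let $Z_x$ be a special symbol if the exceptional event at $x$ occurs, and the four windows at $x$ otherwise. The $Z_x$ in one residue class modulo $2s+1$ are independent. By Hoeffding's inequality, the empirical law of all the $Z_x$ is within $\tau/8$ of its mean, except with probability $Ce^{-\gamma m}$.

In that case the special symbol has frequency at most $\tau/4$, so the empirical window law is within $\tau/2+\tau/8+\tau/4<\tau$ of its mean. Since the rule commutes with shifts, this mean is the window law of the quartet model with top law $\pi_{\xi,S}$. Apply Theorem 1. ∎

**Theorem 2.** *For all $q,r,B,n$ and $0<f\le g$, there are a method and constants $C,\gamma>0$ such that the method recovers every context-dependent model tree with these parameters from $k$ sites, with probability at least $1-Ce^{-\gamma k}$. In particular, any two context-dependent model trees with different unrooted topologies give mutually singular laws to the leaf sequences.*

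**Proof.** Every path has length at most $ng$. By Lemma 2, each set of four leaves forms a regular quartet model, with parameters that depend only on the given bounds. Inequality (1) supplies the exceptional events for Lemma 3, and Lemma 1(1) supplies richness. The Matching Test on $S=\{W+1,\dots,k-W\}$ is therefore correct for all quartets with the stated probability, and the quartets determine the tree.

For the last assertion, choose bounds valid for both models. By the Borel–Cantelli lemma, under each model the output is almost surely its own topology for all large $k$. ∎

## 4. BOOSTING THE MATCHING TEST

The constants in Theorem 2 deteriorate with the lengths of the paths in a quartet. We avoid long paths by applying the test to estimates of nearby ancestral sequences. These estimates have a constant error rate, which may be much larger than $f$, and their errors are dependent. We show that the error process is nevertheless a regular kernel, so that Theorem 1 still applies.

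Put
$$C_1=6C_0^2,\qquad \sigma=\rho^{3/2},\qquad g_0=\rho^2,$$
where $\rho>0$ is sufficiently small in terms of $q,r,B$ only. We assume $g\le g_0$. Constants in expressions such as $O(\rho)$ also depend only on $q,r,B$. In particular, we require $2C_1\sigma<\rho/C_1$ and $10C_1\rho\le1$.

Fix $\Gamma=\max\{8,2e^{4M}\}$, and take $N\ge4$ from Lemma 2 with $t=1$. Take $W$ and $\tau$ from Theorem 1. Of these constants, only $W$ and $\tau$ depend on $f$.

We now view $T$ as an unrooted metric tree with edges of length at most $2g$. The root is an interior point of one edge. A *branch* is one of the two components left by deleting the interior of an edge, and its *top* is its endpoint of that edge. A branch that does not contain the root consists of its top and all descendants of its top. We write
$$(y\mid z)_v=\tfrac12\big(\lambda(v,y)+\lambda(v,z)-\lambda(y,z)\big)$$
for the length of the common part of the paths from $v$ to $y$ and from $v$ to $z$.

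### 4.1. Probes

**Definition 5.** *A* **probe** *is either a leaf or an ordered triple $P=(P_1,P_2,P_3)$ of probes, called its children.*

- *Its* **representative** *is its first leaf, and its* **hull** *is the subtree of $T$ spanned by its leaves.*
- *Its* **center** *$c(P)$ is the leaf itself, or the median in $T$ of the representatives of its children.*
- *Its* **output** *$Y_P$ is the leaf sequence, or the sitewise majority of the outputs of its children. Ties go to the first child.*
- *Its* **name** *is obtained by replacing each grandchild by its representative.*

There are at most $n^{10}$ names. The name of $P$ determines its representative, its center and the centers of its children. The names of three probes determine the name of their triple. Outputs and names can be computed without knowing $T$.

**Definition 6.** *A leaf is* **sound***. A triple $P$ is sound if its children are sound and the following hold, with $u=c(P)$ and $c_i=c(P_i)$.*

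- *(S1) The $c_i$ lie in three different components of $T-u$, and $\lambda(u,c_i)\le C_1\rho$.*
- *(S2) If $P_i$ is not a leaf, then $\lambda(u,c_i)\ge\rho/C_1$, and $(z\mid u)_{c_i}\le C_1\sigma$ for every leaf $z$ of $P_i$.*

We call the path from $u$ to $c_i$ the *leg* of $P_i$. In a sound probe, the hulls of the children lie in different components of $T-u$.

Fix a site $x$. A leaf is *safe* at $x$. A child *fails* at $x$ if it is unsafe or its leg carries a mark at $x$. A triple is *unsafe* at $x$ if at least two children fail. By induction, if $P$ is safe at $x$, then $Y_P(x)=X_{c(P)}(x)$.

For a sound probe, the three failure events depend on disjoint sets of edges and are independent. Put $\varphi=2MC_1\rho$. Since $3\varphi^2\le\varphi/2$, induction gives
$$\mathbb P(\text{a given child fails at }x)\le\varphi,\qquad \mathbb P(P\text{ is unsafe at }x)\le3\varphi^2.\tag{5}$$
These events depend only on the marks at $x$, so they are independent across sites. Call $P$ *accurate* on a segment if $D(Y_P,X_{c(P)})\le4\varphi^2$. A fixed sound probe is accurate except with probability $e^{-2\varphi^4m}$.

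Write $I_{x,\ell}=[x-r\ell,x+r\ell]$.

**Lemma 4.** *Let $P$ be sound, and let $v$ be an ancestor of all its leaves with $\lambda(v,c(P))\le4C_1\rho$. There are random radii $R_x\in\{0,1,\dots\}$ with the following properties.*

1. *The event $R_x=\ell$ is determined by the marks at sites in $I_{x,\ell}$ on the paths from $v$ to the leaves of $P$. On this event, $Y_P(x)$ is determined by these marks and the letters of $X_v$ in $I_{x,\ell}$.*
2. *If $R_x=0$, then $Y_P(x)=X_v(x)$.*
3. *$\mathbb P(R_x\ge\ell)\le\varepsilon^\ell$, where $\varepsilon=O(\rho)$.*

**Proof.** Let $R_x$ be the least $\ell$ for which both of the following hold.

- There is no list of $\ell+1$ probes that starts with $P$, in which each is a child of its predecessor and all are unsafe at $x$.
- For each subprobe $P'$ at most $\ell$ generations below $P$, the path from $v$ to $c(P')$ has no chain of $\ell+1$ marks from $x$.

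The first condition makes $Y_P(x)$ a function of the marks at $x$ and of the letters $X_{c(P')}(x)$ for these subprobes. The second determines those letters from the sites in $I_{x,\ell}$. This proves (1) and (2).

Each probe in an unsafe list has a failing child other than its successor. For the last probe, choose a failing child other than the first child. By soundness, these failures depend on disjoint sets of edges. The first condition is therefore violated with probability at most $3^\ell(2\varphi)^{\ell+1}$.

The second condition concerns at most $3^{\ell+1}$ paths, each of length at most $4(\ell+1)C_1\rho$. By inequality (1), it is violated with probability at most $(12e(2r+1)MC_1\rho)^{\ell+1}$. The two bounds prove (3). ∎

**Lemma 5.** *Under the hypotheses of Lemma 4, the kernel $K$ from $X_v$ to $Y_P$ is $(\Gamma,4)$-regular.*

**Proof.** We expand $K$ over families of intervals, and then invert the expansion.

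*Step 1: Expansion.* For input $\xi$ and a letter $y_x$, write
$$\mathbf 1\{Y_P(x)=y_x\}=\mathbf 1\{\xi_x=y_x\}+\sum_{\ell\ge1}\zeta_{x,\ell},$$
where
$$\zeta_{x,\ell}=\mathbf 1\{R_x=\ell\}\big(\mathbf 1\{Y_P(x)=y_x\}-\mathbf 1\{\xi_x=y_x\}\big).$$
Note that $\zeta_{x,\ell}$ sums to zero over $y_x$. For a finite interval $I$, define a matrix indexed by $\mathcal A^I$ by
$$A_I(\xi,y)=\sum\ \mathbb E\Big[\prod_{x\in Z}\zeta_{x,\ell_x}\Big]\prod_{x\in I\setminus Z}\mathbf 1\{\xi_x=y_x\}.$$
The sum is over nonempty $Z\subseteq I$ and radii $\ell_x\ge1$ such that the intervals $I_{x,\ell_x}$, $x\in Z$, have union $I$ and a connected intersection graph.

Regard $A_I$ as an operator acting on the coordinates in $I$. It annihilates functions that do not depend on these coordinates, and operators on disjoint intervals commute.

For $F\in\mathcal F_\ell$, multiply the first identity over $x\in[-\ell,\ell]$ and group overlapping intervals. Different groups depend on disjoint sets of marks, so their expectations factor. Hence
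$$KF=\sum_{\mathcal I}\Big(\prod_{I\in\mathcal I}A_I\Big)F,\tag{6}$$
where $\mathcal I$ ranges over finite families of disjoint intervals, including the empty family. Terms in which some $Z$ contains a site outside $[-\ell,\ell]$ vanish on summing over the letter at that site.

*Step 2: The size of $A_I$.* All operator norms refer to the supremum norm on functions. For fixed $Z$, different choices of radii are disjoint events. Since $\sum_Z2^{|Z|}\le3^{|I|}$, we get
$$\|A_I\|\le3^{|I|}\,\mathbb P(I\text{ is a union of intervals }I_{x,R_x}\text{ with }R_x\ge1).$$
Any such cover has a disjoint subfamily covering at least half of $I$. There are at most $3^{|I|}$ families of disjoint subintervals of $I$. Since $|I_{x,\ell}|\le3r\ell$, Lemma 4 and independence show that each family covering half of $I$ occurs with probability at most $\varepsilon^{|I|/(6r)}$. Thus
$$\|A_I\|\le\eta^{|I|},\qquad\eta=9\varepsilon^{1/(6r)}.$$
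We take $\rho$ small enough that $16\eta\le\Gamma^{-7}$.

*Step 3: Inversion on an interval.* Let $z$ be complex with $|z|\le1/(4\eta)$. For a finite interval $V$, define $K_V(z)$ by (6), using only subintervals of $V$ and replacing $A_I$ by $z^{|I|}A_I$. Let $V'$ be $V$ without its right endpoint $x$. We show by induction on $|V|$ that $K_V$ is invertible and
$$\|K_{V'}^{-1}K_V-\mathrm{Id}\|\le\tfrac12 .$$
Separating the interval that contains $x$ gives
$$K_V=K_{V'}+\sum_{x\in I\subseteq V}z^{|I|}K_{V\setminus I}A_I .$$
The induction hypothesis and a telescoping product give $\|K_{V'}^{-1}K_{V\setminus I}\|\le2^{|I|-1}$. The norm in question is therefore at most $\sum_{i\ge1}4^{-i}2^{i-1}=\frac12$, which completes the induction. It follows that $\|K_V(z)^{\pm1}\|\le2^{|V|}$.

*Step 4: Inversion on the line.* Let $K_j$ be the part of (6) in which the intervals have total size $j$. Each of these intervals must meet $[-\ell,\ell]$, so $K_j$ maps $\mathcal F_\ell$ into $\mathcal F_{\ell+j}$. Let $\sum_j z^jL_j$ be the formal inverse of $\sum_j z^jK_j$. Then $L_j$ also maps $\mathcal F_\ell$ into $\mathcal F_{\ell+j}$.

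For $V=[-\ell-j,\ell+j]$, the functions $K_jF$ and $L_jF$ are the coefficients of $z^j$ in $K_V(z)F$ and $K_V(z)^{-1}F$. Cauchy's estimate gives
$$\|K_jF\|_\infty,\ \|L_jF\|_\infty\le2^{2\ell+2j+1}(4\eta)^j\|F\|_\infty\le2\cdot4^\ell\,\Gamma^{-7j}\|F\|_\infty .$$
Hence $K=\sum_jK_j$ and $K^{-1}=\sum_jL_j$ are $(\Gamma,4)$-quasilocal. The double series for their two compositions converge absolutely, so both compositions are the identity. ∎

### 4.2. Phase I: building probes

On a segment, write $D(P,P')$ for $D(Y_P,Y_{P'})$, and put
$$(P'\mid P'')_P=\tfrac12\big(D(P,P')+D(P,P'')-D(P',P'')\big).$$
Three probes with distinct representatives **pass** on the segment if the following hold whenever $\{i,j,l\}=\{1,2,3\}$.

- (T1) $D(P_i,P_j)\le5C_0\rho$.
- (T2) If $P_i$ is not a leaf, then $(P_j\mid P_l)_{P_i}\ge\rho/(2C_0)$.
- (T3) $(P'\mid P_j)_{P_i}\le\sigma$ for every child $P'$ of $P_i$.

Let $J=\lceil\log_2n\rceil$ and $m=\lfloor k/(2J+3)\rfloor$. For $1\le j\le J+1$, let
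$$S_j=\{(2j-1)m+1,\dots,2jm\}.$$
Consecutive segments are separated by $m$ sites. Phase I proceeds as follows.

- **Start.** Let $\mathcal P_0$ be the set of leaves.
- **Round $j$, for $j=1,\dots,J$.** List the triples from $\mathcal P_{j-1}$ that pass on $S_j$. For each name that occurs in this list but not in $\mathcal P_{j-1}$, select the first triple with that name, in lexicographic order of the names of the children. Add the selected triples to $\mathcal P_{j-1}$ to form $\mathcal P_j$.

Each $\mathcal P_j$ has at most $n^{10}$ members and contains the children of its members.

### 4.3. Phase II: resolving quartets

- **Step 1.** List all sets of four probes in $\mathcal P_J$ whose triples all pass on $S_{J+1}$.
- **Step 2.** For each such set and each $i=1,2,3$, run the Matching Test on $S_{J+1}$ with the outputs of the four $i$th children. A leaf stands in for its own children. If at least two runs agree, record their answer as a quartet tree on the representatives of the four probes.
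- **Step 3.** Close the recorded quartets under the following rule: if the known quartets on a set of five leaves agree with exactly one binary tree, record all quartets of that tree. Return the tree with the resulting quartets, if they form the full quartet set of a tree. Otherwise return the star.

Both phases take time polynomial in $n$ and $k$. The three runs in Step 2 are needed because the root is unknown, and Lemma 5 applies only to a probe that lies below the vertex supplying its input.

### 4.4. Conditions under which the output is the true tree

**Lemma 6.** *Suppose that the conclusions of Lemma 1 hold on a segment. Let $P_1,P_2,P_3$ be sound probes with distinct representatives and centers $c_1,c_2,c_3$. Suppose that they and their children are accurate on the segment.*

1. *If they pass, then $(P_1,P_2,P_3)$ is sound.*
2. *They pass if their centers are pairwise within distance $4\rho$ and, whenever $P_i$ is not a leaf, $(c_j\mid c_l)_{c_i}\ge\rho$ and $(c(P')\mid c_j)_{c_i}\le2g$ for all children $P'$ of $P_i$ and all $\{i,j,l\}=\{1,2,3\}$.*

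**Proof.** In (1), condition (T1) and Lemma 1(2) give $\lambda(c_i,c_j)\le C_1\rho$. In both parts, therefore, all relevant centers are within $O(\rho)$ of each other, and each observed distance equals the $\mu$-distance between the centers up to $O(\rho^2)$. The quantities $(y\mid z)_v$ for $\lambda$ and for $\mu$ measure the same path, so they agree up to a factor $C_0$. Part (2) follows at once.

In (1), let $u$ be the median of the $c_i$. If $P_i$ is not a leaf, then (T2) and (T3) give
$$\lambda(u,c_i)\ge\rho/C_1,\qquad (c(P')\mid c_j)_{c_i}\le C_1\sigma$$
for each child $P'$. The centers that are leaves are distinct, so none of the $c_i$ equals $u$. They therefore lie in different components of $T-u$.

Let $z$ be a leaf of a child $P'$ of $P_i$. Either $z=c(P')$, or soundness of $P_i$ gives
$$(z\mid c(P'))_{c_i}\ge\rho/C_1-C_1\sigma>C_1\sigma .$$
In both cases, the paths from $c_i$ to $z$ and to $c(P')$ leave the path toward $u$ at the same point. Thus $(z\mid u)_{c_i}\le C_1\sigma$. In particular, the representative of $P_i$ is in the same component of $T-u$ as $c_i$. Hence $u$ is the center of the triple, and (S1) and (S2) hold. ∎

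Call four sound probes *separated* if their centers are pairwise within distance $4C_1\rho$, and their hulls lie in pairwise disjoint branches that do not contain the root. By Lemmas 2 and 5, their outputs form a regular quartet model. Its internal nodes are the last common ancestors of pairs of centers, and its topology is that of the four branches.

**Lemma 7.** *Suppose that all triples from $P_1,\dots,P_4$ are sound. In at least two runs of Step 2, the four probes used are separated, and their branches have the same quartet topology as the representatives of $P_1,\dots,P_4$.*

**Proof.** By (S1), the four centers are the tips of a quartet subtree. Suppose that $P_i$ is not a leaf. By (S2), its pendant path in this subtree has length at least $\rho/C_1$, and leaves the hull of $P_i$ at an internal vertex $y_i$ within $C_1\sigma$ of $c(P_i)$. Cutting the next edge of this path gives a branch $\beta_i$ with top $y_i$ that contains the hull. If $P_i$ is a leaf, let $\beta_i$ be that leaf. The four branches are disjoint.

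The same construction on the legs of a nonleaf $P_i$ places its children in three disjoint branches. Each is a single leaf, or is at distance at least $\rho/C_1-C_1\sigma>C_1\sigma$ from $c(P_i)$. Each therefore avoids $y_i$, and so lies in $\beta_i$. The root belongs to at most one of all these smaller branches, and so spoils at most one run. ∎

A branch with more than one leaf splits at its top into two subbranches. Call the one with fewer leaves *light*, breaking ties by a fixed rule, and call the other *heavy*. Passing repeatedly to the light subbranch of $\beta$ leads to a leaf, which we denote by $\operatorname{rep}(\beta)$. The *light quartet* of an internal edge consists of these leaves for the four branches adjacent to that edge.

**Lemma 8.** *If the recorded quartets are correct and include all light quartets, then Step 3 returns $T$.*

**Proof.** The rule produces only correct quartets. We show by induction on $n$ that it produces all of them. We use only the fact that each branch with more than one leaf inherits its representative from one of its subbranches. The case $n=4$ is immediate.

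Let $x,y$ be sibling leaves, and let $x$ represent the branch $\{x,y\}$. Among the light quartets, $y$ occurs only in the one belonging to the edge that cuts off this branch. Write it as $xy|zz'$. The others are the corresponding quartets of $T-y$, so by induction all quartets avoiding $y$ become known.

Call a pair of leaves *straddling* if its median with $x$ in $T-y$ is the neighbor of $x$. The pair $z,z'$ is straddling. For any other leaf $s$, the known tree on $x,z,z',s$ and the quartet $xy|zz'$ force $y$ onto the pendant edge of $x$. Thus $xy|sz$ and $xy|sz'$ become known.

One of the pairs $s,z$ and $s,z'$ is straddling. Repeating the argument with that pair gives $xy|ss'$ for every $s'$. These quartets, together with those avoiding $y$, determine the tree on any five leaves that include $x$ and $y$. Hence all quartets become known. ∎

**Lemma 9.** *Suppose that the following hold.*

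- *The conclusions of Lemma 1 hold on each $S_j$.*
- *All probes of $\mathcal P_{j-1}$ are accurate on $S_j$, for $1\le j\le J+1$.*
- *The Matching Test on $S_{J+1}$ is correct for all separated quadruples of probes in $\mathcal P_J$.*

*Then the method returns $T$.*

**Proof.** By Lemma 6(1), all probes constructed are sound. By Lemma 7, all recorded quartets are correct. It remains to obtain the light quartets.

For each branch $\beta$ we define a probe $P_\beta$ that lies in $\beta$, has representative $\operatorname{rep}(\beta)$, and has its center within $2g$ of the top of $\beta$. If $\beta$ has at most two leaves, take $P_\beta=\operatorname{rep}(\beta)$.

Otherwise, let $u$ be the top of the heavy subbranch. Let $\beta_1$ be the light subbranch, and let $\beta_2,\beta_3$ be the subbranches of the heavy one. In each $\beta_i$, pass to light subbranches until the branch is a single leaf or its top is at distance at least $\rho$ from $u$. Call the result $\beta_i'$, and put
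$$P_\beta=(P_{\beta_1'},P_{\beta_2'},P_{\beta_3'}).$$
Its center is $u$. Each $\beta_i'$ has at most half as many leaves as $\beta$, so $P_\beta$ has at most $J$ generations below it.

The legs of $P_\beta$ have length at most $\rho+4g$, and those of nonleaf children have length at least $\rho$. A path from the center of $P_{\beta_i'}$ to a point outside $\beta_i'$ leaves $\beta_i'$ within distance $2g$. Thus the three children satisfy the geometric conditions of Lemma 6(2). These conditions depend only on their names. By induction on the number of generations, $\mathcal P_J$ contains a probe with the name of $P_\beta$, for every branch $\beta$.

Now take an internal edge. In each of its four adjacent branches, pass to light subbranches until reaching a single leaf or distance $\rho$ from the edge. This does not change the representatives. The corresponding four probes of $\mathcal P_J$ satisfy Lemma 6(2) in every triple. The light quartet is therefore recorded, and Lemma 8 applies. ∎

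### 4.5. Performance guarantees of the boosted method

**Theorem 3.** *For all $q,r,B$ there is a $g_0>0$ with the following property. For every $0<f\le g_0$ there is a constant $C=C(q,r,B,f)$ such that the boosted method recovers every context-dependent model tree with edge lengths in $[f,g_0]$, with probability at least $1-\delta$, whenever $0<\delta<1$ and*
$$k\ge C\log n\,\log(n/\delta).$$
*For fixed $q,r,B,f$, the running time is polynomial in $n$ and $k$.*

**Proof.** We verify the hypotheses of Lemma 9. The difficulty is that the probes are chosen from the data. Distinct segments need not be independent, since information can cross the gap between them along a long path in $T$. We show that each choice is made within a disk of $T$ that is too small for such a crossing to be likely.

Define an *ideal run* of Phase I by discarding all unsound triples from the lists. Denote its collections by $\mathcal P_j^*$. Probes with the same name have the same center, and sound legs have length at most $C_1\rho\le1$. By induction, the members of $\mathcal P_j^*$ with a given center are therefore determined by the data on $S_1,\dots,S_j$ at leaves within distance $j$ of that center.

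Fix a vertex $u$ and an index $j\le J+1$. Let $U$ be the set of points of $T$ within distance $J+2$ of $u$. Call a mark *fresh* if it lies in $U$ at a site greater than $(2j-1)m-m/2$. Construct a second evolution by erasing the fresh marks.

The two evolutions agree at the highest point of $U$. Paths from that point to leaves in $U$ have length at most $2J+4$. The evolutions can differ on $S_1,\dots,S_{j-1}$ at such a leaf only if one of these paths has a chain of $h+1$ marks from an observed site, where $h=\lfloor m/(2r)\rfloor$. By inequality (1), this has probability at most
$$nk\,\frac{((2r+1)M(2J+4))^{h+1}}{(h+1)!}\le nk\,e^{-m/(2r)},\tag{7}$$
provided that $m$ is a sufficiently large multiple of $J$.

Let $\mathcal L$ be the list of probes centered within distance 1 of $u$ after $j-1$ rounds of the ideal run on the second evolution. Outside the event in (7), it equals the corresponding part of $\mathcal P_{j-1}^*$. The list $\mathcal L$ is independent of the fresh marks. Its members are sound, and their hulls lie in $U$.

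Condition on the root sequence and on all marks that are not fresh. This fixes $\mathcal L$. We evaluate its members on the original evolution. Their safety at sites of $S_j$ depends only on fresh marks. By (5), each is accurate on $S_j$ except with probability $e^{-2\varphi^4m}$.

For $j=J+1$, consider a separated quadruple in $\mathcal L$, and let $w\in U$ be the top of its quartet model. Condition also on all marks that are not below $w$, which fixes $X_w$. Lemma 4, applied with $v=w$, supplies the exceptional events for Lemma 3 with a constant radius $s$.

When $m>2s$, all marks used by the event in Lemma 3 are fresh and lie below $w$. Their law is unaffected by our conditioning. Hence, except with probability $C'e^{-\gamma m}$, the test is correct for this quadruple whenever $\pi_{X_w,S_{J+1}}$ is $W$-rich.

Take a union bound over $u$ and $j$, over at most $n^{10}$ probes and $n^{40}$ quadruples, and over the failures of Lemma 1 on the $J+1$ segments. The three hypotheses of Lemma 9 then hold for the ideal collections, except with probability at most $C''n^{42}e^{-\gamma' m}$. The constants depend only on $q,r,B,f$.

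On this event, Lemma 6(1) shows, round by round, that every passing triple is sound. The ideal run therefore discards nothing, and coincides with the actual run. By Lemma 9, the output is $T$. Finally, $m=\lfloor k/(2J+3)\rfloor$, so a sufficiently large $C$ makes the failure probability at most $\delta$. ∎

With $\delta=1/n$, the sequence length is $O(\log^2n)$. There are $(2n-5)!!$ topologies and only $q^{nk}$ data sets, so every method that succeeds on all trees with probability at least $1/2$ needs $k=\Omega(\log n)$.

## 5. RELATED WORK

For i.i.d. sites, identifiability under the general Markov model is due to Steel (1994) and Chang (1996). Erdős *et al.* (1999) and Huson *et al.* (1999) proved polynomial bounds on the sequence length. Logarithmic bounds for short edges were obtained by Mossel (2004), Daskalakis *et al.* (2011) and Mihaescu *et al.* (2013), and for maximum likelihood by Roch and Sly (2017). In their respective settings, these results save a logarithm over Theorem 3 and allow much longer edges than our proof does. Mossel and Roch (2013) treat unknown rates across i.i.d. sites. Daskalakis and Roch (2013) and Ganesh and Zhang (2019) treat insertions and deletions, with substitution rates that do not depend on context.

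For neighbor-dependent substitution, Bérard *et al.* (2008) found an exactly solvable class of models, and Falconnet (2010) derived distance estimators within it. Chakrabarty *et al.* (2016) studied the detection of simple dependencies between characters. Matsen and Ralph (2022) bounded the spread of dependence in order to fit context-dependent rates. We know of no earlier published guarantee for topology reconstruction with unknown, edge-specific rate tables of the generality of Definition 1.

Several of our ingredients have precedents. Lemma 2 adapts the one-dimensional analyticity argument of Araki (1969). The induction in Lemma 5 is an operator version of a standard argument for polymer models (Dobrushin, 1996). The Matching Test is related to rank tests for flattenings (Eriksson, 2005), and its linear equation resembles those used with proxy variables by Miao *et al.* (2018). Recursive majority was used for phylogenies by Mossel (2004) and Daskalakis *et al.* (2011). Lemma 8 adapts the closure argument of Erdős *et al.* (1999). The plan of boosting a base method by confining it to subproblems of small diameter comes from Huson *et al.* (1999).

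Three problems remain open. The first is whether polynomial sequence length suffices for every fixed $g$, as the full definition of fast convergence requires. The inverse in Lemma 2 has a norm bound that is doubly exponential in the path length, so our argument does not give this. The second is whether the extra logarithm in Theorem 3 can be removed. It comes from using a new segment in each round. The third is to bound $W$ and $\tau$ explicitly, since Theorem 1 obtains them by compactness. We have not optimized the running time or tested the method on data.
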